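\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{Sharp Euclidesation of Distance Matrices for Kernel-$k$-means and the Deza--Maehara Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the embedding and euclidesation theorems of K{\l}opotek \cite{Klopotek}.
We bound the spectrum of Gower's kernel matrix from below, sharply, in terms of triples of data points.
From this bound we determine all entrywise transformations that make every metric on $m\ge4$ points Euclidean when $m$ is even, and all non-decreasing concave or convex ones for every $m$.
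In particular we find the least additive constant that suffices for a given diameter, and the largest exponent $\theta$ for which $(d_{ij}^{\theta})$ is always Euclidean.
This exponent is $\frac12\log_2\frac{m}{m-2}$ for even $m$ and $\frac12\log_2\frac{m^2-1}{m^2-2m-1}$ for odd $m$, as conjectured by Deza and Maehara in 1990.
For $m\ge5$ the balanced complete bipartite graph is, up to scale, the only extremal metric.
\end{abstract}

\section{The Problem}

Kernel-$k$-means is often given a table $D=(d_{ij})$ of dissimilarities between $m$ objects and nothing else.
Gower's transformation turns this table into a kernel matrix.
K{\l}opotek \cite[Theorem 3]{Klopotek} gave a complete proof that this matrix is positive semidefinite exactly when $D$ is Euclidean, and that its decomposition then reproduces $D$.
He also showed that for other $D$ the cluster means need not be the best cluster centers.
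His remedy \cite[Theorem 5]{Klopotek}, called \emph{euclidesation}, replaces $d_{ij}$ by $\sqrt{d_{ij}^2+2\sigma}$ for $i\ne j$, where $\sigma\ge-\lambda_{\min}$ and $\lambda_{\min}$ is the least eigenvalue of the centered kernel matrix.

Both theorems pass the difficulty on to an eigenvalue, about whose size they say nothing.
The second also covers just one way of changing the distances.
This leaves several questions.
\begin{itemize}
\item[(1)] Which conditions on the distances themselves guarantee a positive semidefinite kernel matrix?
\item[(2)] Which transformations, additive or not, euclidise every metric on $m$ points?
\item[(3)] How large may the constant $\sigma$ have to be for metric data?
\item[(4)] What is the largest $\theta$ such that $(d_{ij}^\theta)$ is Euclidean for every metric on $m$ points?
\item[(5)] When are the means still the best centers, although the kernel matrix is indefinite?
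\end{itemize}

The answers are governed by the harmonic mean $h(r,\ell)=2r\ell/(r+\ell)$.
Throughout the paper $m\ge4$, and we put
\[
h_m=h(\lfloor m/2\rfloor,\lceil m/2\rceil)=
\begin{cases} m/2 & m\text{ even},\\ (m^2-1)/(2m) & m\text{ odd},\end{cases}
\qquad \eta_m=\frac1{h_m-1}\in(0,1].
\]
In Section \ref{sec:main} we show that $D$ is Euclidean as soon as the dissimilarities $a\le b\le c$ within every triple of objects satisfy
\begin{equation}\label{eq:intro}
c^2\le b^2+\eta_m a^2 .
\end{equation}
When (\ref{eq:intro}) fails, the size of the failure bounds $\lambda_{\min}$.
Section \ref{sec:eucl} deals with questions (2)--(4).
For metrics of diameter at most $\Delta$, the optimal constant and the optimal exponent turn out to be
\begin{equation}\label{eq:constants}
\sigma_m=\frac{3h_m-4}{8}\,\Delta^2,\qquad \theta_m=\frac12\log_2(1+\eta_m).
\end{equation}
Section \ref{sec:example} gives numerical illustrations and Section \ref{sec:nonE} treats question (5).

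\section{The Background}

The spectral test for Euclidean distances is due to Schoenberg \cite{Schoenberg}, and the form used here to Gower \cite{Gower}.
Adding $2\sigma$ to the squared distances goes back to Lingoes \cite{Lingoes}, and the least constant to be added to the distances themselves was found by Cailliez \cite{Cailliez}.
Both constants are computed from an eigenvalue problem for the matrix at hand.
The first correction leaves the optimal $k$-means clustering unchanged, see Roth et al.\ \cite{Roth} and \cite[Theorem 6]{Klopotek}.

Question (4) starts with Blumenthal \cite{Blumenthal}, who obtained the exponent $\frac12$ for four points.
The work closest to ours is that of Deza and Maehara \cite{DM}.
They proved that the exponent $\frac12\log_2\frac m{m-1}\approx0.72/m$ always suffices.
They found the optimal exponent for six points, and for graphs with the truncated distance, which takes only the non-zero values $1$ and $2$.
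The balanced complete bipartite graph rules out exponents above $\theta_m\approx1.44/m$, and they conjectured that $\theta_m$ is the true value.
Faver et al.\ \cite[Remark 3.7]{Faver} list the determination of the optimal exponent as an open problem.
We know of no earlier solution for any $m\ge7$.

The same question is studied under the names of negative type and generalized roundness.
Weston \cite{Weston} showed that the exponent $\frac12\log(1+\eta_m)/\log R$ suffices, where $R>1$ is the ratio of the largest to the smallest distance.
This is sharp for $R\le2$, but tends to zero as $R$ grows.
Our result says that $R$ can always be replaced by $\min(R,2)$.
S\'anchez \cite{Sanchez} computed the exponents of all complete bipartite graphs.
The analogous problem for the narrower class of Ptolemaic metrics has recently been studied by Baker et al.\ \cite{BHKL} and, for few points, by Ercan \cite{Ercan}.

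Three classical embeddability results are special cases of (\ref{eq:intro}).
Ultrametrics, for which $c=b$, are Euclidean (see Lemin \cite{Lemin} and the account in \cite{Faver}).
So are tables with $R^2\le1+\eta_m$, by Dekster and Wilker \cite{DW}.
For $m=4$ we have $\eta_m=1$ and recover Blumenthal's theorem.

Some ingredients of our proof are borrowed.
The bipartite example comes from \cite{DM}.
Splitting a zero-sum vector by sign is standard in this area, and the estimate (\ref{eq:CS}) below is the one behind Weston's bound.
The order in which we cancel coordinates is the familiar least-cost rule for the transportation problem.
The new step is Lemma \ref{lem:key}, which compares two quadratic expressions along this cancellation.

\section{Kernel-$k$-means}

Let $F$ be a symmetric $m\times m$ kernel matrix and let $\be_1,\dots,\be_m$ be the unit vectors.
A \emph{weighted center} is described by a vector $\bw$ with non-negative entries summing to $1$.
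The kernel trick evaluates the squared distance from object $i$ to this center as $(\be_i-\bw)^TF(\be_i-\bw)$.
The cost of a non-empty cluster $C$ with center $\bw$ is therefore
\[
J(C,\bw)=\sum_{i\in C}(\be_i-\bw)^TF(\be_i-\bw).
\]
Kernel-$k$-means uses only the means $\bw_C=\frac1{|C|}\sum_{i\in C}\be_i$.
Since $\sum_{i\in C}(\be_i-\bw_C)=\mathbf 0$, we have
\begin{equation}\label{eq:huygens}
J(C,\bw)=J(C,\bw_C)+|C|\,(\bw_C-\bw)^TF(\bw_C-\bw).
\end{equation}
So the use of means is justified by the sign of $\bu^TF\bu$ for vectors $\bu$ in the hyperplane
$Z=\{\bu\in\mathbb R^m:\one^T\bu=0\}$.

\section{Gower's distance-to-kernel transformation}\label{sec:gower}

Call a real symmetric matrix with zero diagonal \emph{hollow}.
A \emph{dissimilarity matrix} is a hollow matrix with non-negative entries.
It is a \emph{metric} if its off-diagonal entries are positive and obey the triangle inequality.
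It is \emph{Euclidean} if it is the distance matrix of $m$ points of a Euclidean space.
Write $D_{sq}=(d_{ij}^2)$.
For a hollow $Q$ and a vector $\bs$ with $\bs^T\one=1$, Gower's kernel matrix is
\[
F_{\bs}(Q)=(\I-\one\bs^T)\left(-\tfrac12Q\right)(\I-\bs\one^T).
\]
The choice $\bs=\one/m$ gives the centered kernel matrix.
We rely on one result from the literature.

\begin{theorem}[\cite{Schoenberg,Gower}, {\cite[Theorem 3]{Klopotek}}]\label{th:gower}
Let $D$ be a dissimilarity matrix and let $\bs^T\one=1$.
Then $D$ is Euclidean if and only if $F_{\bs}(D_{sq})$ is positive semidefinite.
In that case $F_{\bs}(D_{sq})=YY^T$ for a real matrix $Y$ whose rows are at mutual distances $d_{ij}$.
\end{theorem}

The matrix $\I-\bs\one^T$ is a projection onto $Z$, and
\begin{equation}\label{eq:form}
\mathbf x^TF_{\bs}(Q)\,\mathbf x=-\tfrac12\bu^TQ\bu\qquad\text{for }\bu=(\I-\bs\one^T)\mathbf x .
\end{equation}
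Hence $D$ is Euclidean if and only if $Q=D_{sq}$ is of \emph{negative type}, that is, $\bu^TQ\bu\le0$ for all $\bu\in Z$.
For any embedding $Y$ we then have $-\frac12\bu^TQ\bu=\|Y^T\bu\|_2^2$ on $Z$.
So the rank of this form on $Z$ equals both the rank of $F_{\bs}(Q)$ and the dimension of the affine hull of the embedded points.

Two families of hollow matrices will supply all our proofs of optimality.

The \emph{bipartite matrix} $B_{r,\ell}(\alpha,\gamma)$ has two groups of $r$ and $\ell$ indices, with entries $\alpha$ between the groups and $\gamma$ inside them.
Let $\bu$ equal $1/r$ on the first group and $-1/\ell$ on the second, and let $h=h(r,\ell)$.
Then $\|\bu\|_2^2=2/h$ and
\begin{equation}\label{eq:B}
\bu^TB_{r,\ell}(\alpha,\gamma)\bu=\gamma\left(2-\tfrac2h\right)-2\alpha=\big((h-1)\gamma-h\alpha\big)\|\bu\|_2^2 .
\end{equation}
We write $B(\alpha,\gamma)$ when the group sizes are $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.
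For $t>0$, the matrix $B_{r,\ell}(t,2t)$ is $t$ times the path metric of the complete bipartite graph.

The \emph{matched matrix} $M_r(\alpha,\beta,\gamma)$ has indices $x_1,\dots,x_r,y_1,\dots,y_r$.
Its entry at $(x_i,y_i)$ is $\alpha$.
For $i\ne j$, its entry at $(x_i,y_j)$ is $\beta$, and its entries at $(x_i,x_j)$ and $(y_i,y_j)$ are $\gamma$.
If $\bu$ equals $1$ on the $x_i$ and $-1$ on the $y_i$, then
\begin{equation}\label{eq:M}
\bu^TM_r(\alpha,\beta,\gamma)\bu=2r(r-1)(\gamma-\beta)-2r\alpha=\big((r-1)(\gamma-\beta)-\alpha\big)\|\bu\|_2^2 .
\end{equation}
The entries joining any three distinct indices of this matrix are $(\gamma,\gamma,\gamma)$, $(\beta,\beta,\gamma)$ or $(\alpha,\beta,\gamma)$.

\section{A quantitative form of Gower's result}\label{sec:main}

A \emph{triple} of a hollow matrix $Q$ is the list $\alpha\le\beta\le\gamma$ obtained by sorting $q_{ij},q_{il},q_{jl}$ for three distinct indices $i,j,l$.
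Define
\[
\delta(Q)=\max\big\{(h_m-1)(\gamma-\beta)-\alpha\;:\;(\alpha,\beta,\gamma)\text{ is a triple of }Q\big\}.
\]
This number may have either sign.

\begin{theorem}\label{th:main}
Let $D$ be an $m\times m$ dissimilarity matrix and let $\delta=\delta(D_{sq})$.
\begin{enumerate}
\item For every $\bs$ with $\bs^T\one=1$ and every $\bu\in Z$,
\[
\bu^TF_{\bs}(D_{sq})\,\bu\ge-\tfrac12\delta\,\|\bu\|_2^2 .
\]
\item For every real $\sigma\ge\delta/2$, the numbers $\sqrt{d_{ij}^2+2\sigma}$, $i\ne j$, are real and form a Euclidean distance matrix.
In particular, (\ref{eq:intro}) implies that $D$ is Euclidean.
\item The bound in point 1 is attained at a non-zero $\bu$ whenever $D_{sq}=B(\alpha,\gamma)$ with $0\le\alpha\le\gamma$.
For even $m$ it is also attained whenever $D_{sq}=M_{m/2}(\alpha,\beta,\gamma)$ with $0\le\alpha\le\beta\le\gamma$.
For no $m$ can the constant $\eta_m$ in (\ref{eq:intro}) be increased.
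\end{enumerate}
\end{theorem}

We first prove an inequality for a single vector $\bu$.
For $\eta\ge0$, say that a hollow matrix $Q$ has property $T(\eta)$ if its entries are non-negative and each of its triples satisfies
\[
\gamma-\beta\le\eta\alpha .
\]
Put
\[
\Psi(\bu)=\frac\eta2\|\bu\|_1^2-(1+\eta)\|\bu\|_2^2,
\]
and for non-zero $\bu\in Z$ put $\rho(\bu)=\min\{q_{xy}:u_x>0>u_y\}$.

Note that $h(r,\ell)$ increases strictly in each argument.
If $r+\ell\le m$, then $h(r,\ell)\le h_m$, with equality only for $\{r,\ell\}=\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$.

\begin{lemma}\label{lem:key}
Let $Q$ have property $T(\eta)$.
Let $\bu\in Z$ be non-zero, with $r$ positive and $\ell$ negative coordinates, and suppose that $\eta\,(h(r,\ell)-1)\le1$.
Then $\Psi(\bu)\le0$ and
\[
\bu^TQ\bu\le\rho(\bu)\Psi(\bu)\le0 .
\]
\end{lemma}

\begin{proof}
Let $P=\{j:u_j>0\}$, $N=\{j:u_j<0\}$ and $h=h(r,\ell)$.
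The numbers $|u_j|$ sum to $\frac12\|\bu\|_1$ over each of $P$ and $N$.
The Cauchy--Schwarz inequality gives $\|\bu\|_2^2\ge\frac14\|\bu\|_1^2(\frac1r+\frac1\ell)=\|\bu\|_1^2/(2h)$, so that
\begin{equation}\label{eq:CS}
\Psi(\bu)\le\frac{\|\bu\|_1^2}{2h}\big(\eta(h-1)-1\big)\le0 .
\end{equation}
The first inequality here is an equality only if $\bu$ is constant on $P$ and on $N$.

We prove $\bu^TQ\bu\le\rho(\bu)\Psi(\bu)$ by induction on $r+\ell$.
Write $\rho=\rho(\bu)$ and take any \emph{closest pair}, that is, $x\in P$ and $y\in N$ with $q_{xy}=\rho$.
For the other indices of $P\cup N$ define
\begin{equation}\label{eq:eps}
\varepsilon_j=
\begin{cases}
\eta\rho-(q_{xj}-q_{yj}) & j\in P\setminus\{x\},\\
\eta\rho-(q_{yj}-q_{xj}) & j\in N\setminus\{y\}.
\end{cases}
\end{equation}
These numbers are non-negative.
Indeed, let $j\in P\setminus\{x\}$.
Then $q_{yj}\ge\rho$ by the definition of $\rho$.
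If $q_{xj}\le q_{yj}$, then $\varepsilon_j\ge0$ trivially.
Otherwise $(\rho,q_{yj},q_{xj})$ is a triple of $Q$, and $\varepsilon_j\ge0$ is property $T(\eta)$.
The case $j\in N\setminus\{y\}$ is symmetric.

Now cancel as much as possible between $x$ and $y$:
\[
\omega=\min(u_x,-u_y),\qquad \bu'=\bu-\omega(\be_x-\be_y),\qquad \bv=\tfrac12(\bu+\bu').
\]
The vector $\bv$ has the same signs as $\bu$ and agrees with $\bu$ outside $\{x,y\}$.
Let $E=\sum_j|u_j|\varepsilon_j\ge0$, the sum being over $(P\cup N)\setminus\{x,y\}$.
Since $Q$ is symmetric,
\[
\bu^TQ\bu-\bu'^TQ\bu'=(\bu-\bu')^TQ(\bu+\bu')=2\omega\sum_jv_j(q_{xj}-q_{yj}).
\]
In the last sum the indices $x$ and $y$ contribute $-\rho|v_x|$ and $-\rho|v_y|$.
Every other $j\in P\cup N$ contributes $|v_j|(\eta\rho-\varepsilon_j)$.
Therefore
\begin{equation}\label{eq:dQ}
\bu^TQ\bu-\bu'^TQ\bu'=2\omega\rho\Big(\eta\|\bv\|_1-(1+\eta)(|v_x|+|v_y|)\Big)-2\omega E .
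\end{equation}
On the other hand, $\|\bu\|_1=\|\bv\|_1+\omega$ and $\|\bu'\|_1=\|\bv\|_1-\omega$, while
$\|\bu\|_2^2-\|\bu'\|_2^2=2\omega(|v_x|+|v_y|)$.
Hence
\begin{equation}\label{eq:dPsi}
\Psi(\bu)-\Psi(\bu')=2\omega\Big(\eta\|\bv\|_1-(1+\eta)(|v_x|+|v_y|)\Big).
\end{equation}
Comparing (\ref{eq:dQ}) with (\ref{eq:dPsi}) we obtain the identity
\begin{equation}\label{eq:identity}
\bu^TQ\bu-\rho\Psi(\bu)=\big(\bu'^TQ\bu'-\rho\Psi(\bu')\big)-2\omega E .
\end{equation}

If $\bu'=\mathbf0$, which covers the initial case $r+\ell=2$, the bracket on the right vanishes.
Otherwise $\bu'$ is a non-zero vector of $Z$ with fewer non-zero coordinates than $\bu$.
Its positive coordinates lie in $P$ and its negative ones in $N$.
So $\bu'$ satisfies the hypothesis of the lemma, by the monotonicity of $h$, and $\rho(\bu')\ge\rho$.
The induction hypothesis and $\Psi(\bu')\le0$ give
\[
\bu'^TQ\bu'\le\rho(\bu')\Psi(\bu')\le\rho\Psi(\bu').
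\]
In both cases (\ref{eq:identity}) yields
\begin{equation}\label{eq:slack}
\bu^TQ\bu\le\rho(\bu)\Psi(\bu)-2\omega E ,
\end{equation}
and this completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\sigma\ge\delta/2$ and $Q=D_{sq}+2\sigma(\one\one^T-\I)$.
Every triple $(\alpha,\beta,\gamma)$ of $D_{sq}$ satisfies
\[
0\le(h_m-1)(\gamma-\beta)\le\alpha+2\sigma .
\]
So $Q$ has non-negative entries and property $T(\eta_m)$.
Since $\eta_m(h(r,\ell)-1)\le1$ whenever $r+\ell\le m$, Lemma \ref{lem:key} applies to every non-zero $\bu\in Z$.
Thus $Q$ is of negative type.
As (\ref{eq:intro}) means $\delta\le0$, this proves point 2.

For $\bu\in Z$ we have $\bu^TQ\bu=\bu^TD_{sq}\bu-2\sigma\|\bu\|_2^2$.
Taking $\sigma=\delta/2$ and using (\ref{eq:form}), we get point 1.

For $B(\alpha,\gamma)$ the maximum defining $\delta$ is reached at the triple $(\alpha,\alpha,\gamma)$ and equals $(h_m-1)\gamma-h_m\alpha$.
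For $M_{m/2}(\alpha,\beta,\gamma)$ it is reached at $(\alpha,\beta,\gamma)$.
So (\ref{eq:B}) and (\ref{eq:M}) are cases of equality in point 1.
Finally, if $\eta>\eta_m$, then $B(1,1+\eta)$ has property $T(\eta)$, but by (\ref{eq:B}) it is not of negative type.
\end{proof}

\section{Optimal euclidesation of metric data}\label{sec:eucl}

Let $S\subseteq(0,\infty)$ be a set of permitted distances and let $f\colon S\to[0,\infty)$.
For a metric $D$ with off-diagonal entries in $S$, let $f[D]$ be the hollow matrix with off-diagonal entries $f(d_{ij})$.
We call $f$ an \emph{$m$-euclidesation} if $f[D]$ is of negative type for every such metric on $m$ points.
Equivalently, the new distances $\sqrt{f(d_{ij})}$ are always Euclidean, and every $F_{\bs}(f[D])$ is a matrix of dot products.
The correction of \cite{Klopotek} corresponds to $f(t)=t^2+2\sigma$.

Say that $a,b,c\in S$ \emph{form a triangle} if none of them exceeds the sum of the other two.
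They need not be distinct.
Consider the condition
\begin{equation}\label{eq:cond}
\begin{gathered}
f(c)-f(b)\le\eta f(a)\\
\text{whenever $a,b,c\in S$ form a triangle and $f(a)\le f(b)\le f(c)$.}
\end{gathered}
\end{equation}
The next theorem assumes neither continuity nor monotonicity of $f$.

\begin{theorem}\label{th:all}
\begin{enumerate}
\item For even $m$, the function $f$ is an $m$-euclidesation if and only if (\ref{eq:cond}) holds with $\eta=\eta_m=2/(m-2)$.
\item For odd $m$, condition (\ref{eq:cond}) with $\eta=\eta_m$ is sufficient, and with $\eta=\eta_{m-1}$ it is necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
If (\ref{eq:cond}) holds with $\eta=\eta_m$, then every $f[D]$ has property $T(\eta_m)$, and Theorem \ref{th:main} shows that it is of negative type.

Conversely, let $m=2r$ and let $f$ be an $m$-euclidesation.
Take $a,b,c$ as in (\ref{eq:cond}).
Since $c\le a+b$, we have $c\le2b$ or $c\le2a$.
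If $c\le2b$, then each of $(c,c,c)$, $(b,b,c)$ and $(a,b,c)$ forms a triangle, so $D=M_r(a,b,c)$ is a metric.
Formula (\ref{eq:M}) for $f[D]=M_r(f(a),f(b),f(c))$ gives $(r-1)(f(c)-f(b))\le f(a)$, as required.
If $c\le2a$, the same argument for $M_r(b,a,c)$ gives
\[
f(c)\le f(a)+\eta_mf(b)\le f(b)+\eta_mf(a),
\]
where the last step uses $\eta_m\le1$ and $f(a)\le f(b)$.

Finally, a metric on $m-1$ points can be extended by one point whose distance to all the others equals the diameter.
This introduces no new distance values.
Hence an $m$-euclidesation is also an $(m-1)$-euclidesation, and the necessity in point 2 follows from point 1.
\end{proof}

For concave and convex functions the gap at odd $m$ disappears.

\begin{theorem}\label{th:shape}
Let $f\colon S\to[0,\infty)$ be non-decreasing.
\begin{enumerate}
\item Let $S=(0,\Delta]$ or $S=(0,\infty)$, and let $f$ be concave.
Then $f$ is an $m$-euclidesation if and only if $f(2t)\le(1+\eta_m)f(t)$ whenever $2t\in S$.
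\item Let $S=(0,\Delta]$ and let $f$ be convex.
Then $f$ is an $m$-euclidesation if and only if $f(\Delta)\le(1+\eta_m)f(\Delta/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be an $m$-euclidesation and let $2t\in S$.
Formula (\ref{eq:B}) applied to $f[B(t,2t)]$ gives $(h_m-1)f(2t)\le h_mf(t)$.
As $1+\eta_m=h_m/(h_m-1)$, both conditions are necessary.

For sufficiency we verify (\ref{eq:cond}) with $\eta=\eta_m$.
By monotonicity it is enough to consider $a\le b\le c\le a+b$.
Put $t=\min(a,c/2)$.
From $c-b\le a$ and $c\le2b$ we get $b\ge c-t$, whence
\[
f(c)-f(b)\le f(c)-f(c-t).
\]
Since $f(t)\le f(a)$, it remains to bound the right-hand side by $\eta_mf(t)$.

If $f$ is concave, then $c-t\ge t$ implies
\[
f(c)-f(c-t)\le f(2t)-f(t)\le\eta_mf(t).
\]
If $f$ is convex, then
\begin{align*}
f(c)-f(c-t)&\le f(\Delta)-f(\Delta-t)\le f(\Delta)-2f(\Delta/2)+f(t)\\
&\le f(t)-(1-\eta_m)f(\Delta/2)\le\eta_mf(t).
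\end{align*}
The first two steps use convexity and the third uses the hypothesis.
The last uses $\eta_m\le1$ and $t\le\Delta/2$.
\end{proof}

We can now answer questions (3) and (4), with $\sigma_m$ and $\theta_m$ as in (\ref{eq:constants}).
Point 3 below is the conjecture of Deza and Maehara.

\begin{theorem}\label{th:constants}
Let $\sigma,\tau\ge0$ and $\Delta,\theta>0$.
In each point the formula applies to $i\ne j$, and the diagonal stays zero.
\begin{enumerate}
\item The distances $\sqrt{d_{ij}^2+2\sigma}$ are Euclidean for every $m$-point metric of diameter at most $\Delta$ if and only if $\sigma\ge\sigma_m$.
Equivalently, the minimum of $\lambda_{\min}$ over these metrics is $-\sigma_m$.
\item The distances $d_{ij}+\tau$ are Euclidean for every such metric if and only if
\[
\tau\ge\frac{2-\sqrt{1+\eta_m}}{2\left(\sqrt{1+\eta_m}-1\right)}\,\Delta .
\]
\item The distances $d_{ij}^{\theta}$ are Euclidean for every $m$-point metric if and only if $\theta\le\theta_m$.
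\end{enumerate}
\end{theorem}

\begin{proof}
The functions $t^2+2\sigma$ and $(t+\tau)^2$ are increasing and convex on $(0,\Delta]$.
For them, the condition of Theorem \ref{th:shape} reads
\[
(h_m-1)(\Delta^2+2\sigma)\le h_m(\Delta^2/4+2\sigma)
\quad\text{and}\quad
\Delta+\tau\le\sqrt{1+\eta_m}\,(\Delta/2+\tau),
\]
respectively.
Solving for $\sigma$ and $\tau$ gives the stated thresholds.
The centered kernel matrix annihilates $\one$, and the first correction raises its eigenvalues on $Z$ by $\sigma$.
So $\lambda_{\min}\ge-\sigma_m$, with equality for $B(\Delta/2,\Delta)$ by (\ref{eq:B}).

If $\theta\le\theta_m$, then $2\theta\le1$, so $f(t)=t^{2\theta}$ is concave.
Moreover $f(2t)=4^\theta f(t)\le(1+\eta_m)f(t)$, and Theorem \ref{th:shape} applies.
If $\theta>\theta_m$, then (\ref{eq:B}) shows that $f[B(1,2)]=B(1,4^\theta)$ is not of negative type.
\end{proof}

Lemma \ref{lem:key} also gives the dimension of the feature space.
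We use the following elementary fact.
For $0<p\le1$, $0<a\le b$ and $0<c\le a+b$,
\begin{equation}\label{eq:power}
c^p-b^p\le(a+b)^p-b^p\le(2^p-1)a^p ,
\end{equation}
because $(a+b)^p-b^p$ is non-increasing in $b$.
Thus $(d_{ij}^p)$ has property $T(2^p-1)$ for every metric $D$.
For $p<1$ the decrease is strict, so the two ends of (\ref{eq:power}) are equal only when $b=a$ and $c=2a$.

\begin{theorem}\label{th:rigid}
Let $D$ be a metric on $m$ points, let $\bs^T\one=1$, and let $F=F_{\bs}(Q)$ with $Q=(d_{ij}^{2\theta})$.
\begin{enumerate}
\item If $0<\theta<\theta_m$, then $F$ has rank $m-1$.
\item If $\theta=\theta_m$ and $m\ge5$, then $F$ has rank $m-1$, unless $D=B(a,2a)$ for some $a>0$ after renumbering the objects.
In that case the rank is $m-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $p=2\theta$ and $\eta=2^p-1\le\eta_m$, so that $Q$ has property $T(\eta)$.
The form $\bu^TQ\bu$ is semidefinite on $Z$.
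Its zeros therefore form a subspace, and the rank of $F$ is $m-1$ minus the dimension of this subspace.

Suppose that $\bu\in Z$ is non-zero and $\bu^TQ\bu=0$.
We keep the notation of the proof of Lemma \ref{lem:key}.
Since $\rho(\bu)>0$, inequalities (\ref{eq:CS}) and (\ref{eq:slack}) force $\Psi(\bu)=0$, and $E=0$ for every choice of a closest pair.
Equality in (\ref{eq:CS}) requires $\eta=\eta_m$, which proves point 1.
It also requires that $P$ and $N$ have sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ in some order, and that $\bu$ be constant on each of them.

Now let $\theta=\theta_m$ and $m\ge5$, so that $p<1$.
Let $(x,y)$ be a closest pair and $a=d_{xy}$.
All the numbers (\ref{eq:eps}) vanish, so the case of equality in (\ref{eq:power}) gives
\[
d_{yj}=a,\ d_{xj}=2a\quad(j\in P\setminus\{x\}),\qquad
d_{xj}=a,\ d_{yj}=2a\quad(j\in N\setminus\{y\}).
\]
In particular $(x',y)$ is a closest pair for every $x'\in P$.
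The same relations for these pairs show that every pair in $P\times N$ is closest.
Applied to all such pairs, they give $D=B(a,2a)$ with groups $P$ and $N$.

The metric determines the two groups, so $\bu$ is unique up to a scalar factor.
Conversely, for $D=B(a,2a)$ formula (\ref{eq:B}) exhibits such a $\bu$.
\end{proof}

The assumption $m\ge5$ is needed.
For $m=4$, formula (\ref{eq:M}) shows that the rank drops for all the metrics $M_2(a,b,a+b)$ with $0<a\le b$.

\section{A numerical example}\label{sec:example}

Let $m=6$, so that $h_m=3$ and $\eta_m=\frac12$.
Consider the matrices
\[
D_1=\begin{pmatrix}
0&40&40&20&20&20\\
40&0&40&20&20&20\\
40&40&0&20&20&20\\
20&20&20&0&40&40\\
20&20&20&40&0&40\\
20&20&20&40&40&0
\end{pmatrix},\quad
D_2=\begin{pmatrix}
0&10&20&20&40&40\\
10&0&40&40&20&40\\
20&40&0&40&40&20\\
20&40&40&0&20&10\\
40&20&40&20&0&40\\
40&40&20&10&40&0
\end{pmatrix}.
\]
By Theorem \ref{th:constants}, the constant $\sigma=\frac58\cdot40^2=1000$ euclidises every six-point metric of diameter $40$.
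The metric $D_1=B(20,40)$ needs all of it.
Its centered kernel matrix has the eigenvalues $800$ (four times), $0$ and $-1000$.

The matrix $D_2$ is the non-Euclidean example of \cite{Klopotek}.
It violates the triangle inequality, but Theorem \ref{th:main} still applies.
The worst triple of squared entries is $(100,400,1600)$, so $\delta=2\cdot1200-100=2300$ and $\sigma=1150$ suffices.
The exact constant for this particular matrix, computed in \cite{Klopotek}, is $757.205$.
A power can be used as well.
With $z=4^\theta$ the worst triple is proportional to $(1,z,z^2)$, and (\ref{eq:intro}) becomes $z^2-z\le\frac12$.
This holds for $0<\theta\le0.224$.

The table compares the general exponent of \cite{DM} with the optimal one, and lists the optimal additive constant.
The exponents are rounded.
\begin{center}
\begin{tabular}{c|cccc}
$m$ & 7 & 8 & 10 & 100\\ \hline
$\frac12\log_2\frac m{m-1}$ & 0.111 & 0.096 & 0.076 & 0.00725\\
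$\theta_m$ & 0.249 & 0.208 & 0.161 & 0.01457\\
$\sigma_m/\Delta^2$ & $11/14$ & $1$ & $11/8$ & $73/4$
\end{tabular}
\end{center}

\section{$k$-means under non-Euclidean kernels}\label{sec:nonE}

The exponent $\theta_m$ tends to zero as the data set grows.
However, Lemma \ref{lem:key} depends only on the numbers of positive and negative coordinates of $\bu$.
In (\ref{eq:huygens}) the positive coordinates lie in a single cluster.
For small clusters, a milder transformation therefore rules out the defect found in \cite[Theorem 4]{Klopotek}, where weighted centers beat the means.

\begin{theorem}\label{th:kmeans}
Let $r$ be an integer with $2\le r\le m/2$, let $h=2r(m-r)/m$, and let $\theta>0$.
The following statements are equivalent.
\begin{enumerate}
\item For every metric $D$ on $m$ points, the kernel matrix $F=F_{\bs}\big((d_{ij}^{2\theta})\big)$ satisfies $J(C,\bw_C)\le J(C,\bw)$ for all clusters $C$ of at most $r$ objects and all weighted centers $\bw$.
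\item $\theta\le\frac12\log_2\frac h{h-1}$.
\end{enumerate}
In particular, both hold for $\theta=\frac12\log_2\frac{2r}{2r-1}$, however large $m$ is.
\end{theorem}

\begin{proof}
Put $Q=(d_{ij}^{2\theta})$ and $\bu=\bw_C-\bw\in Z$.
By (\ref{eq:huygens}) and (\ref{eq:form}), the inequality in statement 1 means $\bu^TQ\bu\le0$, whatever $\bs$ is.

Assume statement 2.
Since $h\ge2$, we have $2\theta\le1$.
By (\ref{eq:power}), $Q$ has property $T(\eta)$ with $\eta=4^\theta-1\le1/(h-1)$.
If $\bu\ne\mathbf0$, then $\bu$ has $r'\le r$ positive coordinates, because they all lie in $C$, and $\ell\le m-r'$ negative ones.
Then
\[
h(r',\ell)\le h(r',m-r')=\frac{2r'(m-r')}m\le h ,
\]
and Lemma \ref{lem:key} gives $\bu^TQ\bu\le0$.

If statement 2 fails, take $D=B_{r,m-r}(1,2)$.
Let $C$ be the first group and let $\bw$ be uniform on the second.
Then $\bu^TQ\bu>0$ by (\ref{eq:B}).

The last assertion follows from $h<2r$.
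\end{proof}

For fixed $r$ and large $m$, the exponent $\frac12\log_2\frac{2r}{2r-1}$ exceeds $\theta_m$.
So the theorem does cover indefinite kernel matrices.

\section{Concluding remarks}

The theorems of \cite{Klopotek} reduce the validity of kernel-$k$-means to the sign of an eigenvalue and repair a negative sign by one particular transformation.
We have bounded this eigenvalue sharply in terms of triples of objects and found its exact worst case over metrics of a given diameter.
We have also described the transformations that euclidise all metrics of a given size.
This settles the conjecture of Deza and Maehara for every $m\ge4$, with a unique extremal metric for $m\ge5$.

Our constants are optimal as guarantees for all metrics on $m$ points, and an individual matrix may need a smaller correction.
The transformations also differ in their effect on clustering.
The shift of squared distances preserves the optimal clustering \cite{Roth,Klopotek}.
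The power transformation requires no knowledge of the scale of the data, but comes with no such guarantee.
One case of question (2) remains open: for odd $m$ and functions outside Theorem \ref{th:shape}, our sufficient and necessary conditions have the different constants $\eta_m$ and $\eta_{m-1}$.

\end{document}
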